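# Derivative-Free Methods for Monotone Complementarity Problems with Hölder Exponent above One Quarter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang proved that a derivative-free descent method for the Fischer–Burmeister merit function has only solutions as accumulation points when the function defining the complementarity problem is smooth and monotone. We keep the search direction, change the step rule, and replace smoothness by local Hölder continuity with any exponent $\alpha>1/4$. With vanishing, nonsummable steps, the merit function tends to zero along every bounded sequence of iterates. A safeguarded version gives Jiang's conclusion without a boundedness assumption. The step rule has to be changed, since at $\alpha=1/3$ the merit function may increase along the whole search segment. For constant steps, a global Hölder bound and starting points bounded away from the boundary of the orthant, we prove a residual estimate independent of the dimension. For this estimate the exponent $1/4$ is sharp: at $\alpha=1/4$, every step size $t\in(0,1]$ admits a strongly monotone problem of dimension $O(1+\log(1/t))$ on which the iteration cycles, with Hölder constant and residual lower bound independent of $t$.

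**Mathematics Subject Classifications.** 90C33, 47H05, 65K15.

**Key words:** Nonlinear complementarity problem, merit function, derivative-free method, monotone function, Hölder continuity.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, i.e., $(F(u)-F(v))^T(u-v)\ge0$ for all $u,v$. For $0<\alpha\le1$, we call $F$ locally $\alpha$-Hölder if on each bounded set there is a constant $L$ with

$$\|F(u)-F(v)\|\le L\|u-v\|^\alpha, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The nonlinear complementarity problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$.

Following Fischer [7] and Geiger and Kanzow [10], put

$$\phi(a,b)=\tfrac12\big(\sqrt{a^2+b^2}-a-b\big)^2,\qquad Q(x)=\sum_{i=1}^n\phi(x_i,F_i(x)).$$

The zeros of $Q$ are the solutions of the NCP. The vector $d(x)$ with components

$$d_i(x)=-\nabla_b\phi(x_i,F_i(x)) \tag{2}$$

costs one evaluation of $F$. Geiger and Kanzow used it as a search direction for smooth, strongly monotone problems. Jiang [11, Proposition 11] removed strong monotonicity by a new line search.

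PROPOSITION 1 (Jiang). *Let $F$ be continuously differentiable and monotone, and let $\sigma,\beta\in(0,1)$. If $Q(x^k)>0$, there is a least integer $m\ge0$ such that*

$$Q(x^k+\beta^md(x^k))-Q(x^k)\le-\sigma\beta^{2m}Q(x^k). \tag{3}$$

*With $x^{k+1}=x^k+\beta^md(x^k)$, every accumulation point of $\{x^k\}$ solves the NCP.*

Later work weakened the smoothness assumption. Fischer [8] treated locally Lipschitzian monotone functions. Fischer, Jeyakumar and Luc [9] admitted continuous functions under an additional directional monotonicity condition, and Tawhid [14] considered $H$-differentiable functions. Li, Meng and Yang [12] studied derivative-free descent on the D-gap function for locally Lipschitzian data. All these methods decrease a merit function by a search along a ray. Extragradient-type methods, which use a different iteration, need only continuity [6, 13]. Our question is how much regularity the direction (2) requires.

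In this note we show that (2) remains usable when the ray contains no point of descent. Section 2 proves that $Q$ decreases along every solution of $\dot x=d(x)$ if $F$ is monotone and locally $\alpha$-Hölder with $\alpha>1/4$. Section 3 deduces the main results. Propositions 4 and 5 extend Proposition 1 to this class, with new step rules. Proposition 6 gives a dimension-free estimate for constant steps and interior starting points. Section 4 shows that the line search (3) can fail at $\alpha=1/3$, and that Proposition 6 is false for every $\alpha\le1/4$. We do not decide whether $1/4$ can be lowered in a fixed dimension.

Two ideas come from fluid mechanics. The averaging step in Section 2 adapts the commutator argument of Constantin, E and Titi [5] for Onsager's conjecture. That argument needs regularity better than $1/3$ in time. We obtain this regularity along the trajectory from monotonicity and the smaller exponent $\alpha$. The last example in Section 4 is modelled on the constant-flux solutions of dyadic models of turbulence [4].

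## 2. The Dissipation Results

Write $\Phi(x,y)=\sum_i\phi(x_i,y_i)$, so that $Q(x)=\Phi(x,F(x))$. Define $g(x)$ and $\delta(x)$ by

$$\nabla\Phi(x,F(x))=(g(x),-d(x)),\qquad \delta(x)=-g(x)^Td(x).$$

We first collect some elementary properties of $\phi$.

LEMMA 1. *Let $r=\sqrt{a^2+b^2}$.*

(i) *$\|\nabla\phi\|^2\le12\phi$, and $\nabla\phi$ is Lipschitzian with constant $9$.*

(ii) *$\nabla_a\phi\,\nabla_b\phi=2\phi^2/r^2$ if $r>0$.*

(iii) *$\nabla_b\phi(a,b)\le\max\{a,0\}$, and $\nabla_b\phi(0,b)=0$ implies $\phi(0,b)=0$.*

(iv) *The third derivatives of $\phi$ are bounded by a constant times $1/r$ for $r>0$.*

*Proof.* Let $\psi=r-a-b$. For $r>0$ we have $\|\nabla\psi\|\le1+\sqrt2$, $|\psi|\le(1+\sqrt2)r$ and $\|\nabla^2\psi\|=1/r$. Hence $\|\nabla\phi\|^2\le(6+4\sqrt2)\phi$ and $\|\nabla^2\phi\|\le4+3\sqrt2$. Since $\nabla\phi$ extends continuously by zero to the origin, (i) follows. Part (ii) follows from $(r-a)(r-b)=\psi^2/2$.

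Next, $\nabla_b\phi=-\psi\,(1-b/r)$. This is nonpositive unless $a,b>0$, and in that case $0<-\psi\le a$ and $0<1-b/r<1$. Also $\nabla_b\phi(0,b)=4b$ for $b<0$, while $\phi(0,b)=0$ for $b\ge0$. This proves (iii). Part (iv) holds because $\phi$ is smooth off the origin and positively homogeneous of degree two. □

Thus $\delta$ is continuous, and

$$\delta(x)=\sum_{i=1}^n\frac{2\phi(x_i,F_i(x))^2}{x_i^2+F_i(x)^2}, \tag{4}$$

where $0/0$ is read as $0$. In particular, $\delta\ge0$, and $\delta(x)=0$ exactly when $x$ solves the NCP. The bounds in (i) carry over to $\Phi$ with the same constants.

Now fix $\mu>0$ and a sign for each coordinate. On the convex set of pairs $z=(x,y)$ for which each $x_i$ has the given sign and $|x_i|\ge\mu$, part (iv) gives

$$\|\nabla\Phi(z')-\nabla\Phi(z)-\nabla^2\Phi(z)(z'-z)\|\le(C/\mu)\|z'-z\|^2. \tag{5}$$

Because $\Phi$ is separable, $C$ is an absolute constant.

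The next lemma quantifies the familiar fact that a continuous monotone function is affine on a segment whose endpoints give equality in the monotonicity inequality.

LEMMA 2. *Let $F$ be monotone, $c=(u+v)/2$ and $\rho>0$. Then*

$$\Big\|\frac{F(u)+F(v)}2-F(c)\Big\|\le\sup_{\|e\|=1}\|F(c+\rho e)-F(c)\|+\frac{(F(v)-F(u))^T(v-u)}{4\rho}.$$

*Proof.* Add the monotonicity inequalities for the pairs $(u,c+\rho e)$ and $(c+\rho e,v)$. The result is

$$\tfrac12(F(v)-F(u))^T(v-u)+\rho\,e^T\big(2F(c+\rho e)-F(u)-F(v)\big)\ge0 .$$

Take $e$ in the direction of $(F(u)+F(v))/2-F(c)$. □

We now prove the basic estimate.

PROPOSITION 2. *Let $1/4<\alpha\le1$, $L,B,T,\mu>0$ and $\gamma=\min\{\alpha/2,\,4\alpha-1\}$. Let $F$ be continuous and monotone, let $0<\eta\le1$, and let $x:[0,T]\to\mathbb R^n$ be Lipschitzian. Suppose that*

(i) *$\|\dot x(s)-d(x(s))\|\le\eta$ for almost all $s$;*

(ii) *$Q(x(s))\le B$ and $|x_i(s)|\ge\mu$ for all $s$ and $i$;*

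(iii) *(1) holds for all $u,v$ within distance $\mu$ of the convex hull of $x([0,T])$.*

*Then*

$$Q(x(T))+\int_0^T\delta(x(s))\,ds\le Q(x(0))+C\eta^\gamma,$$

*where $C$ depends only on $\alpha,L,B,T,\mu$.*

*Proof.* All constants below depend only on these five numbers. Put $y(s)=F(x(s))$, $z=(x,y)$ and $e=\dot x-d(x)$. By Lemma 1(i), the functions $g$, $d$, $\delta$ and $\dot x$ are bounded along the curve. Hence $\|z(s)-z(s')\|\le C|s-s'|^\alpha$.

For $0<h\le T/2$ and $0\le s\le T-h$, let $\Delta_hz(s)=z(s+h)-z(s)$, and define

$$N(h)=\Big(\int_0^{T-h}\|\Delta_hz\|^3ds\Big)^{1/3},\qquad M(h)=\sup_{0<\tau\le h}N(\tau),\qquad p_h=\frac{(\Delta_hy)^T\Delta_hx}{h}.$$

Then $M(h)\le Ch^\alpha$ and $0\le p_h\le Ch^\alpha$.

*Step 1: averaging.* A bar denotes the mean over $[s,s+h]$. Let $V(s)$ be the mean of $\|z-\bar z(s)\|^2$ over this interval. We have $\dot{\bar z}=\Delta_hz/h$. Averaging (5) about $\bar z$ removes the linear term, so

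$$\|\nabla\Phi(\bar z)-(\bar g,-\bar d)\|\le CV.$$

Since $\Delta_hx/h=\bar d+\bar e$,

$$(\bar g,-\bar d)^T\frac{\Delta_hz}h=\bar g^T\bar d+\bar g^T\bar e-\frac{p_h}h+\frac{\bar e^T\Delta_hy}h .$$

Both $g$ and $d$ are Lipschitzian functions of $z$. Their covariance over the interval is therefore at most $CV$ in absolute value, that is, $|\bar g^T\bar d+\bar\delta|\le CV$. Consequently,

$$\frac{d}{ds}\Phi(\bar z)+\bar\delta+\frac{p_h}h\le C\Big(\frac{(V+\eta)\|\Delta_hz\|}h+V+\eta\Big). \tag{6}$$

The variance $V(s)$ is at most the mean of $\|z-z(s)\|^2$ over $[s,s+h]$. Jensen's inequality thus gives $V\le Ch^{2\alpha}$ and $\int_0^{T-h}V^{3/2}ds\le M(h)^3$.

Integrate (6) over $[0,T-h]$ and apply Hölder's inequality. The two endpoint values of $\Phi(\bar z)$ differ from $Q(x(0))$ and $Q(x(T))$ by at most $Ch^\alpha$. The integral of $\bar\delta$ differs from $\int_0^T\delta$ by at most $Ch$. We obtain

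$$Q(x(T))-Q(x(0))+\int_0^T\delta\,ds+\frac1h\int_0^{T-h}p_h\,ds\le C\Big(\frac{M(h)^3+\eta M(h)}h+h^\alpha+\eta\Big). \tag{7}$$

In particular,

$$\int_0^{T-h}p_h\,ds\le C\big(h+M(h)^3+\eta M(h)\big). \tag{8}$$

*Step 2: improved regularity.* Choose a constant $h_0\le\min\{1,T/2\}$ such that $\tau\sqrt{p_\tau}\le\mu$ for $\tau\le h_0$. Let $\eta^{3/2}\le h\le h_0$ and $0<\tau\le h$, and put $\Lambda=h^{1/3}+M(h)$. Then $h\le\Lambda^3$ and $\eta\le\min\{\Lambda,\Lambda^2\}$. Write $\|\cdot\|_3$ for the norm of $L^3(0,T-\tau)$.

By (8), $\int p_\tau\le C\Lambda^3$. Together with $p_\tau\le Ch^\alpha$, this yields

$$\|\sqrt{p_\tau}\|_3\le Ch^{\alpha/6}\Lambda. \tag{9}$$

For a function $f$, let $Df(s)=f(s+\tau/2)-\tfrac12(f(s)+f(s+\tau))$. Then

$$Dx(s)=\frac12\int_0^{\tau/2}\big(\dot x(s+r)-\dot x(s+r+\tau/2)\big)\,dr .$$

Since $\|\dot x(r)-\dot x(r')\|\le9\|z(r)-z(r')\|+2\eta$ almost everywhere, Minkowski's inequality gives

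$$\|Dx\|_3\le Ch\Lambda. \tag{10}$$

Apply Lemma 2 with $u=x(s)$, $v=x(s+\tau)$ and $\rho=\tau\sqrt{p_\tau(s)}$, letting $\rho\downarrow0$ if $p_\tau(s)=0$. The point $x(s+\tau/2)$ lies at distance $\|Dx(s)\|$ from $(u+v)/2$. Hence

$$\|Dy(s)\|\le L\|Dx(s)\|^\alpha+L\big(\tau\sqrt{p_\tau(s)}\big)^\alpha+\tfrac14\sqrt{p_\tau(s)}.$$

For $f\ge0$ we have $\|f^\alpha\|_3\le C\|f\|_3^\alpha$. Also $(h\Lambda)^\alpha\le h^{(4\alpha-1)/3}\Lambda$, because $\Lambda\ge h^{1/3}$. Thus (9) and (10) imply

$$\|Dz\|_3\le C\big(h\Lambda+(h\Lambda)^\alpha+h^{\alpha/6}\Lambda\big)\le Ch^{\kappa}\Lambda,\qquad\kappa=\gamma/3\in(0,1/6].$$

This is where $\alpha>1/4$ is used.

Both $\|\Delta_{\tau/2}z(s)\|$ and $\|\Delta_{\tau/2}z(s+\tau/2)\|$ are at most $\frac12\|\Delta_\tau z(s)\|+\|Dz(s)\|$. The intervals $[0,T-\tau]$ and $[\tau/2,T-\tau/2]$ cover $[0,T-\tau/2]$. Therefore

$$N(\tau/2)\le2^{1/3}\big(\tfrac12N(\tau)+Ch^\kappa\Lambda\big).$$

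Take the supremum over $\tau\le h$ and put $m(h)=M(h)/h^{1/3}$. Then

$$m(h/2)\le2^{-1/3}m(h)+Ch^\kappa(1+m(h)).$$

After decreasing the constant $h_0$, this becomes

$$m(h/2)\le2^{-1/4}m(h)+Ch^\kappa\qquad(\eta^{3/2}\le h\le h_0).$$

Since $m(h_0)\le C$ and $\kappa<1/4$, induction gives $m(h)\le Ch^\kappa$ for every $h=2^{-l}h_0\ge\eta^{3/2}$, where $l=0,1,\dots$.

*Step 3: conclusion.* If $\eta>h_0$, the assertion follows from the boundedness of $Q$ and $\delta$. Otherwise choose $h=2^{-l}h_0$ with $\eta\le h<2\eta$. The right-hand side of (7) is then at most $C(m(h)^3+h^\alpha)\le C\eta^\gamma$. Since $p_h\ge0$, the assertion follows. □

By a *trajectory* we mean a continuously differentiable solution of $\dot x=d(x)$. It need not be unique. For trajectories, the condition $|x_i|\ge\mu$ can be removed.

PROPOSITION 3. *Let $F$ be monotone and locally $\alpha$-Hölder with $\alpha>1/4$. Every trajectory on $[0,T]$ satisfies*

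$$Q(x(T))+\int_0^T\delta(x(s))\,ds\le Q(x(0)). \tag{11}$$

*In particular, $Q(x(T))<Q(x(0))$ if $T>0$ and one of the two endpoints is not a solution.*

*Proof.* By Lemma 1(iii), $\dot x_i\ge0$ where $x_i\le0$, and $e^sx_i(s)$ is nondecreasing where $x_i>0$. The sign of $x_i(s)$ is therefore nondecreasing in $s$. So $[0,T]$ splits into finitely many intervals in whose interiors all signs are constant.

Consider one such open interval, and let $I$ be the set of indices with $x_i\ne0$ there. For $i\notin I$ we have $d_i=\dot x_i=0$, and hence $\phi(x_i,F_i(x))=0$ by Lemma 1(iii). These indices contribute nothing to $Q$ or $\delta$. If $I$ is empty, there is nothing to prove.

Otherwise, $x_I$ is a trajectory for the function $u\mapsto F_I(u,0)$, which is monotone and locally $\alpha$-Hölder. On every compact subinterval, Proposition 2 applies to this function with fixed constants and arbitrarily small $\eta$. This proves (11) on the subinterval. Pass to the endpoints by continuity and add the resulting inequalities. The last assertion follows from (4). □

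## 3. The Convergence of Two Derivative-Free Methods

The first method has no line search and uses one value of $F$ per iteration.

ALGORITHM 1.

*Step 1.* Choose $x^0\in\mathbb R^n$ and positive step sizes $\{t_k\}$. Set $k=0$.

*Step 2.* Put $x^{k+1}=x^k+t_kd(x^k)$, increase $k$ by one, and repeat Step 2.

The *polygon* of the iterates is the piecewise affine curve that passes through $x^k$ at time $t_0+\dots+t_{k-1}$. We use the following standard consequence of the Arzelà–Ascoli theorem and the continuity of $d$. Consider a sequence of pieces of polygons, all of duration $T$. If the vertices involved stay in a bounded set and the largest step involved tends to zero, then, after shifting time, a subsequence converges uniformly to a trajectory on $[0,T]$. Passing from a flow to its discretization in this way is the usual ODE method; see [1].

PROPOSITION 4. *Let $F$ be monotone and locally $\alpha$-Hölder with $\alpha>1/4$.*

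(i) *Suppose $t_k\to0$ and $\sum_kt_k=\infty$. If the sequence generated by Algorithm 1 is bounded, then $Q(x^k)\to0$, and every accumulation point solves the NCP.*

(ii) *If the level set $\{x:Q(x)\le Q(x^0)+1\}$ is bounded, there is $\bar t>0$ such that the iterates remain in it whenever $\sup_kt_k\le\bar t$.*

*Proof.* (i) Let $x^*$ be an accumulation point with $Q(x^*)=\limsup_kQ(x^k)$. Take pieces of the polygon of duration one that end at iterates converging to $x^*$. A subsequence converges to a trajectory with $x(1)=x^*$. The point $x(0)$ is also an accumulation point of $\{x^k\}$, so $Q(x(0))\le Q(x(1))$. By Proposition 3, $x^*$ is a solution. Hence $\limsup_kQ(x^k)=0$.

(ii) Let $c=Q(x^0)+1$, and suppose that no such $\bar t$ exists. Then there are polygons with largest step tending to zero that reach the level $c$. Stop each at the first time it does so. The stopped polygons lie in a compact set and have uniformly bounded speed, so their durations are at least some $T>0$. Their final pieces of duration $T$ yield a trajectory with $Q(x(0))\le c=Q(x(T))$. Since $c>0$, this contradicts Proposition 3. □

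For example, if $F$ is also strongly monotone, the level sets are bounded [11, Proposition 10] and the solution is unique. With sufficiently small, vanishing, nonsummable steps, the whole sequence then converges to that solution.

Proposition 1 assumes no boundedness. To retain this feature, we keep the test (3) but allow several steps before a step size is rejected. This is in the spirit of the watchdog technique [3].

ALGORITHM 2.

*Step 1.* Choose $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$. Set $k=0$.

*Step 2.* Stop if $Q(x^k)=0$. Otherwise set $m=0$.

*Step 3.* Put $u^0=x^k$. For $j=1,\dots,\lceil\beta^{-m}\rceil$, compute $u^j=u^{j-1}+\beta^md(u^{j-1})$, and go to Step 4 as soon as

$$Q(u^j)-Q(x^k)\le-\sigma\beta^{2m}Q(x^k). \tag{12}$$

If no $j$ qualifies, increase $m$ by one and repeat Step 3.

*Step 4.* Put $x^{k+1}=u^j$, increase $k$ by one, and return to Step 2.

PROPOSITION 5. *Let $F$ be monotone and locally $\alpha$-Hölder with $\alpha>1/4$. For every $x^0$, each iteration of Algorithm 2 is finite, and every accumulation point of $\{x^k\}$ solves the NCP.*

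*Proof.* Fix a point $x$ that is not a solution. Since $d$ is bounded near $x$, there is $T\in(0,1)$ such that, for large $m$, the polygons with step $\beta^m$ starting at $x$ stay near $x$ up to time $T$. A subsequence converges to a trajectory, and $Q(x(T))<Q(x)$ by Proposition 3. Along this subsequence, the vertex $u^j$ with $j=\lfloor T\beta^{-m}\rfloor$ tends to $x(T)$, while the right-hand side of (12) tends to zero. Hence some admissible pair $(m,j)$ satisfies (12) strictly, with $x$ in place of $x^k$. This proves that each iteration is finite.

For this fixed pair, $u^j$ depends continuously on the starting point. The inequality therefore holds on a neighborhood of $x$. Suppose that $x$ is an accumulation point. As $Q(x^k)$ is decreasing, $Q(x^k)\ge Q(x)$ for all $k$. Every iterate in the neighborhood is accepted with an exponent at most $m$, and so decreases $Q$ by at least $\sigma\beta^{2m}Q(x)>0$. This happens infinitely often, which is impossible. □

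REMARK. The proof uses the Hölder condition only near the point $x$ under consideration. For continuous monotone $F$, it may be replaced at any such point by

$$\|\Delta\|^2=o\big(t+d(x)^T\Delta\big)\quad(t\downarrow0),\qquad\Delta=F(x+td(x))-F(x).$$

Indeed, Lemma 1(i) gives

$$Q(x+td(x))-Q(x)\le-t\delta(x)-d(x)^T\Delta+\tfrac92\big(t^2\|d(x)\|^2+\|\Delta\|^2\big),$$

so $j=1$ satisfies (12) strictly for large $m$. Thus Algorithm 2 also covers the cases $\|\Delta\|=O(t)$ and $\|\Delta\|=O(d(x)^T\Delta)$, in which an ordinary line search succeeds.

We turn to constant steps. Let $\mathcal F(\alpha,L)$ be the class of monotone functions $F:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, that satisfy

$$\|F(u)-F(v)\|\le L\big(\|u-v\|^\alpha+\|u-v\|\big)\quad\text{for all }u,v.$$

We measure the residual by $\delta$; see (4). The vector of ones is denoted by $\mathbf 1$.

PROPOSITION 6. *Let $1/4<\alpha\le1$ and $L,B,T,\mu>0$, and let $\gamma$ be as in Proposition 2. Suppose $F\in\mathcal F(\alpha,L)$, $x^0\ge\mu\mathbf 1$ and $Q(x^0)\le B$. Then Algorithm 1 with constant step $t\in(0,1/2]$ satisfies*

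$$\min_{0\le k\le T/t}\delta(x^k)\le\frac BT+Ct^{\alpha\gamma},$$

*where $C$ depends only on $\alpha,L,B,T,\mu$. Hence, for each $\varepsilon>0$, a single step size independent of $n$, $F$ and $x^0$ produces an iterate with $\delta(x^k)\le\varepsilon$.*

*Proof.* Lemma 1(i) and the assumption on $F$ give $\|d(x)\|\le C(1+\|x-x^0\|)$. By the discrete Gronwall inequality, $\|x^k-x^0\|\le C$ for $kt\le T+1$. Thus $Q$ and the speed are bounded on the polygon $x(s)$, $0\le s\le T$. Lemma 1(iii) gives

$$x^k\ge(1-t)^kx^0\ge4^{-T-1}\mu\mathbf 1\qquad(kt\le T+1).$$

For $s\in[0,T]$ with $kt\le s<(k+1)t$, we have

$$\|d(x(s))-d(x^k)\|+|\delta(x(s))-\delta(x^k)|\le Ct^\alpha .$$

If $Ct^\alpha\le1$, Proposition 2 applies with $\eta=Ct^\alpha$. It yields $\int_0^T\delta(x(s))\,ds\le B+Ct^{\alpha\gamma}$, and the estimate follows. For the remaining $t$, enlarge the constant and use $\delta(x^0)\le6B$. For the last assertion, take $T=2B/\varepsilon$ and then $t$ small. □

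## 4. The Sharpness Results

We first show that the line search (3) does not suffice for the class in Proposition 5.

PROPOSITION 7. *There is a strongly monotone, locally $1/3$-Hölder function $F:\mathbb R^2\to\mathbb R^2$ with $Q(td(0))>Q(0)>0$ for all $t\in(0,1]$.*

*Proof.* Let $c_1=2/63$ and $c_2=42c_1^{-1/3}$. With $s_+=\max\{s,0\}$, define

$$f(x)=\frac{3c_2}4\Big(c_1\Big(\frac{x_1+x_2}2\Big)_+^{3/2}+\frac{x_1-x_2}2\Big)_+^{4/3},\qquad F(x)=x-\mathbf 1+\nabla f(x).$$

The function $f$ is convex, and $\nabla f$ is locally $1/3$-Hölder. We have $Q(0)=4$, $d(0)=4\cdot\mathbf 1$ and

$$F(u\mathbf 1)=(2u-1+21\sqrt u,\;2u-1-21\sqrt u)\qquad(u\ge0).$$

Put $w=42\sqrt u$ and $\chi(s)=(s+w)_+^2+(s-w)_+^2$. Since $\sqrt{a^2+b^2}\ge-b$, we have $2\phi(a,b)\ge(-a-2b)_+^2$. Hence $2Q(u\mathbf 1)\ge\chi(2-5u)$.

The function $\chi$ is convex, with $\chi(2)\ge8+w^2$ and $\chi'(2)\le4(2+w)$. Using $20uw\le w^2/2+200u^2$, we find, for $0<u\le4$,

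$$2Q(u\mathbf 1)\ge8+w^2-20u(2+w)\ge8+(842-200u)u>8.$$

This is the assertion, with $u=4t$. □

For the example at exponent $1/4$ we need two lemmas. We identify $\mathbb R^2$ with $\mathbb C$.

LEMMA 3. *Let $\nu\in\mathbb C$ with $\operatorname{Re}\nu\ge0\ge\operatorname{Im}\nu$, and let $\rho>0$. There is a monotone function $G:\mathbb C\to\mathbb C$ such that $G(w)=\nu w$ for $|w|\le\rho$, $|G|\le C|\nu|\rho$, and $G$ is Lipschitzian with constant $C|\nu|$. Here $C$ is absolute.*

*Proof.* Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $|\chi'(r)|\le C(r-1)$ on $[1,2]$. With $r=|w|$, put

$$\Gamma(w)=-i\chi(r)w+K\min\{(r-1)_+,1\}\,w/r .$$

This function is bounded and Lipschitzian. For $1<r<2$, the symmetric part of its Jacobian in the polar frame is

$$\begin{pmatrix}K&-r\chi'(r)/2\\-r\chi'(r)/2&K(r-1)/r\end{pmatrix}.$$

It is positive semidefinite for a sufficiently large absolute constant $K$. For $r<1$ and $r>2$ the symmetric part is also positive semidefinite. Hence $\Gamma$ is monotone. If $\Pi$ is the projection onto the unit disc, we may take

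$$G(w)=\rho\big(\operatorname{Re}\nu\;\Pi(w/\rho)+|\operatorname{Im}\nu|\,\Gamma(w/\rho)\big). \qquad\square$$

LEMMA 4. *Let $W$ be symmetric positive definite and let $K\subset\mathbb R^n$ be compact and convex. Suppose the pairs $(x^k,S^k)\in\mathbb R^n\times K$ satisfy*

$$(S^k-S^l)^T(x^k-x^l)\ge(S^k-S^l)^TW(S^k-S^l)\quad\text{for all }k,l.$$

*Then there is $S:\mathbb R^n\to K$ with $S(x^k)=S^k$ that satisfies the same inequality for every two points of $\mathbb R^n$.*

*Proof.* The substitutions $x\mapsto W^{-1/2}x$ and $S\mapsto W^{1/2}S$ reduce the problem to $W=I$. We use two classical facts [2, Chapter II]. A monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. The resolvent $(I+A)^{-1}$ of a maximal monotone operator $A$ is everywhere defined and firmly nonexpansive. Let $A$ be such an extension of the monotone set $\{(S^k,x^k-S^k)\}$, and put $S=(I+A)^{-1}$. □

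PROPOSITION 8. *There are absolute constants $L,\varepsilon_0>0$ with the following property. For every $t\in(0,1]$ there exist $n\le8(1+\log_2(1/t))$, a strongly monotone function $F\in\mathcal F(1/4,L)$ on $\mathbb R^n$, and $x^0\ge\frac12\mathbf 1$ with $Q(x^0)\le1$, such that Algorithm 1 with constant step $t$ is periodic and $\delta(x^k)\ge\varepsilon_0$ for all $k$.*

Since $\mathcal F(1/4,L)\subset\mathcal F(\alpha,2L)$ for $\alpha\le1/4$, the last assertion of Proposition 6 holds if and only if $\alpha>1/4$.

*Proof.* We prescribe a periodic sequence, compute the values that $F$ must take on it, and extend these values. The constants $c,C>0$ are absolute. They do not depend on $t$ or on the small number $\epsilon>0$, which is fixed in Step 3.

*Step 1: the orbit.* Choose the integer $J\ge0$ with $1/2<2^Jt\le1$. For $0\le j\le J+1$, put

$$\vartheta_j=2^{j-J-2}\pi,\qquad\lambda_j=\frac t2\cot\frac{\vartheta_j}2 .$$

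Then $c2^{-j}\le\lambda_j\le C2^{-j}$ and $\lambda_j\ge\lambda_{J+1}=t/2$. Define $q_{-1}=0$ and

$$q_j^3=\epsilon^32^{-j}(2-2^{-j/3})\qquad(0\le j\le J).$$

Thus $q_j$ is comparable to $\epsilon2^{-j/3}$, and

$$q_j^3-\tfrac12q_{j-1}^3\ge cq_j^4/\epsilon. \tag{13}$$

Let $n=8(J+1)$. Coordinates are indexed by $(j,l)$ with $0\le j\le J$ and $0\le l\le7$. A single subscript $j$ denotes a block of eight coordinates. With $\theta=k\vartheta_j+\pi l/4$, define

$$v^k_{jl}=q_j(\cos\theta+\sin2\theta),\qquad X^k_{jl}=-\frac t2v^k_{jl}+q_j(\lambda_j\sin\theta-\lambda_{j+1}\cos2\theta),$$

and put $x^k=\mathbf 1+X^k$. The addition formulas give $x^{k+1}=x^k+tv^k$. The sequence is periodic, and $\|X^k_j\|+\|v^k_j\|\le Cq_j$.

Near $(a,b)=(1,0)$ we have $\nabla_b\phi(a,b)=b-3b^2/(2a)+O(b^3)$. By the implicit function theorem, for small $X$ and $v$ the scalar equation $-\nabla_b\phi(1+X,y)=v$ has a smooth solution

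$$y=-v+\tfrac32v^2+\omega(X,v),\qquad\omega(0,0)=0,\quad\|\nabla\omega(X,v)\|\le C(X^2+v^2).$$

Define $y^k$ from $(X^k,v^k)$ by this formula, coordinate by coordinate. Every $F$ with $F(x^k)=y^k$ then has $d(x^k)=v^k$.

*Step 2: the rotational part.* In block $j$, for $m=1,2$, let $E_{jm}$ be the plane of vectors

$$\big(\tfrac12\operatorname{Re}(we^{im\pi l/4})\big)_{l=0}^7,\qquad w\in\mathbb C.$$

This identifies $E_{jm}$ isometrically with $\mathbb C$. The planes are mutually orthogonal, and their sum contains $X^k$ and $v^k$. In $E_{jm}$, the component of $v^k$ has modulus $2q_j$, and the component of $-v^k$ is $\nu_{jm}$ times that of $X^k$, where

$$\nu_{jm}=(t/2+i\lambda_{j+m-1})^{-1},\qquad|\nu_{jm}|\le C2^j .$$

On each plane except $E_{J2}$, apply Lemma 3 with $\nu=\nu_{jm}$ and $\rho=2q_j/|\nu_{jm}|$. Let $R(x)$ be the sum of the resulting functions, each evaluated at the projection of $x-\mathbf 1$ onto its plane. Then $R$ is monotone. Its block $R_j$ depends only on block $j$ of $x$, is bounded by $Cq_j$, and is Lipschitzian with constant $C2^j$. Moreover,

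$$R(x^k)=-v^k+\hat v^k,$$

where $\hat v^k$ is the component of $v^k$ in $E_{J2}$.

*Step 3: the remainder is monotone on the orbit.* With squares taken componentwise, put

$$S^k=y^k-R(x^k)-\epsilon^2X^k=\tfrac32(v^k)^2-\hat v^k+r^k,\qquad r^k=\omega(X^k,v^k)-\epsilon^2X^k .$$

Fix two indices $k,k'$. Let $\Delta$ denote the difference between the values at these indices, and put $\zeta_j=|e^{ik\vartheta_j}-e^{ik'\vartheta_j}|^2$. Using $\zeta_{j+1}\le4\zeta_j$ and $\epsilon^2\lambda_j\le Cq_j^2$, we get

$$\|\Delta X_j\|\le Cq_j\lambda_j\sqrt{\zeta_j},\qquad\|\Delta(v^2)_j\|\le Cq_j^2\sqrt{\zeta_j},\qquad\|\Delta r_j\|\le Cq_j^3\sqrt{\zeta_j}. \tag{14}$$

Now

$$(v^k_{jl})^2=q_j^2\big(1+\sin\theta+\tfrac12\cos2\theta+\sin3\theta-\tfrac12\cos4\theta\big).$$

The harmonics $0$, $3$ and $4$ are orthogonal to $E_{j1}$ and $E_{j2}$. For $m=1,2$, summation over $l$ gives

$$\sum_l(\Delta\cos m\theta)^2=\sum_l(\Delta\sin m\theta)^2=4\zeta_{j+m-1},\qquad\sum_l(\Delta\cos m\theta)(\Delta\sin m\theta)=0 .$$

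It follows that

$$\Delta(v^2)_j^T\Delta X_j=q_j^3(4\lambda_j\zeta_j-2\lambda_{j+1}\zeta_{j+1}),\qquad-\Delta\hat v^T\Delta X=2tq_J^2\zeta_{J+1}.$$

Collect the coefficients of each $\zeta_j$, and use (14) and $\lambda_{J+1}=t/2$. This gives

$$\Delta S^T\Delta x\ge\sum_{j=0}^J\Big(6\big(q_j^3-\tfrac12q_{j-1}^3\big)-Cq_j^4\Big)\lambda_j\zeta_j+\big(2-\tfrac32q_J\big)tq_J^2\zeta_{J+1}.$$

By (13), we can fix an absolute $\epsilon>0$ so small that

$$\Delta S^T\Delta x\ge\sum_{j=0}^Jq_j^4\lambda_j\zeta_j+tq_J^2\zeta_{J+1}\ge c\sum_{j=0}^J2^{-j}\|\Delta S_j\|^2. \tag{15}$$

The last inequality uses (14), $\|\Delta\hat v\|^2=4q_J^2\zeta_{J+1}$ and $t>2^{-J-1}$. We also take $\epsilon$ small enough that $x^k\ge\frac12\mathbf 1$, $\Phi(x^k,y^k)\le1$ and $(x_i^k)^2+(y_i^k)^2\le4$ for all $k$ and all coordinates $i$. This is possible uniformly in $J$, because $\sum_jq_j^2\le C\epsilon^2$.

*Step 4: extension.* We have $\|S_j^k\|\le C2^{-j/3}$. By Lemma 4, the values $S^k$ extend to a function $S$ on $\mathbb R^n$ that obeys these bounds and the inequality between the two ends of (15). Put

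$$F(x)=R(x)+S(x)+\epsilon^2(x-\mathbf 1).$$

This function is strongly monotone, and $F(x^k)=y^k$. Hence $\{x^k\}$ is the sequence generated by Algorithm 1.

To verify the Hölder bound, let $\Delta$ now refer to two arbitrary points, and let $p\ge0$ be an integer. Separate the blocks with $j\le p$ from those with $j>p$. We obtain

$$\|\Delta R\|^2\le C4^p\|\Delta x\|^2+C2^{-2p/3},\qquad\|\Delta S\|^2\le C2^p\|\Delta S\|\,\|\Delta x\|+C2^{-2p/3}.$$

Consequently,

$$\|\Delta R\|+\|\Delta S\|\le C\big(2^p\|\Delta x\|+2^{-p/3}\big).$$

If $0<\|\Delta x\|\le1$, choose $2^p$ comparable to $\|\Delta x\|^{-3/4}$. Otherwise take $p=0$. This proves $F\in\mathcal F(1/4,L)$ with $L$ absolute.

Finally, $\|v_0^k\|^2=8\epsilon^2$, so some coordinate of $d(x^k)$ has modulus at least $\epsilon$. By Lemma 1(i), the corresponding value of $\phi$ is at least $\epsilon^2/12$. Formula (4) now gives $\delta(x^k)\ge\epsilon^4/288=:\varepsilon_0$. □

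REMARK. The dimension in Proposition 8 grows as $t\downarrow0$. The example therefore establishes sharpness for Proposition 6 only. It remains open whether Propositions 3, 4 and 5 hold for some $\alpha\le1/4$ when $n$ is fixed.
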